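# A SHORT PROOF OF THE STABILITY CRITERIA FOR LEXICOGRAPHIC COMBINATORIAL MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

In a bottleneck problem a feasible solution is judged by its worst element. When several such criteria are ranked by importance, they are minimized one after another, and the result is the set of lexicographic optima. The weights are seldom known exactly, so one asks whether small errors in them can create new optima or destroy old ones.

Questions of this kind belong to the stability analysis of combinatorial optimization problems (see [1]). Strong stability of lexicographic problems with minsum, minimax and minimin criteria was studied in [2]. Stability conditions are also known for the Pareto set under minimax criteria [3], for the Pareto and lexicographic sets under minimin criteria [4], and for the Pareto set under more general regular criteria [5]. For the lexicographic minimax problem, Emelichev and Gurevsky [6] stated, without proofs, four theorems that characterize five types of stability. Their journal treatment of these five types is the twelve-page article [7]. In [8] they studied the stability kernel, that is, the set of optima that survive all small perturbations.

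This note derives all four theorems of [6], in their full generality, from one short lemma and uses no outside result. To each feasible solution $t$ we attach a set $C(t)$ of optima, defined by plain set inclusions. The lemma compares these sets with the sets of optima that survive a perturbation. It uses one perturbing matrix for each $t$, and this matrix does not depend on the weights, on the competing solution or on the type of stability. Hence the five types need no separate constructions or estimates.

The criteria, and the notation in which they are stated, are due to Emelichev and Gurevsky. Two devices used below are also customary in the work of Emelichev and his coauthors: strict inequalities persist under small perturbations, and instability is shown by an explicit matrix built from a feasible solution. What we offer is the reduction of all the criteria to a single lemma on the sets $C(t)$. Only the abstracts of [7, 8] were available to us, so we cannot compare the proofs step by step, and individual steps may coincide.

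Write $N_m=\{1,\dots,m\}$. Let $n\ge 1$ and $m\ge 2$, and let $T$ be a family of at least two nonempty subsets of $N_m$, called trajectories. A matrix $A=[a_{ij}]\in\mathbf R^{n\times m}$ defines the criteria

$$f_i(t,A)=\max_{j\in t}a_{ij},\qquad t\in T,\ i\in N_n.$$

We write $t\succ_A t'$ if some criterion distinguishes $t$ from $t'$ and the first one to do so is larger at $t$. Equivalently, for some $k\in N_n$,

$$f_i(t,A)\ge f_i(t',A)\ \text{ for all } i<k,\qquad f_k(t,A)>f_k(t',A).$$

The problem $Z^n(A)$ asks for the lexicographic set $L^n(A)$, which consists of those $t\in T$ for which no $t'\in T$ satisfies $t\succ_A t'$. Since $T$ is finite, this set is nonempty for every matrix $A$.

Let $\Xi(\varepsilon)$ be the set of matrices $B=[b_{ij}]\in\mathbf R^{n\times m}$ with all $|b_{ij}|<\varepsilon$. The optima that survive the perturbation $B$ form the set

$$S(B)=L^n(A)\cap L^n(A+B).$$

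Each of the following five properties of $Z^n(A)$ means that the indicated condition holds for some $\varepsilon>0$:

- *stable:* $L^n(A+B)\subseteq L^n(A)$ for all $B\in\Xi(\varepsilon)$;
- *quasi-stable:* $S(B)=L^n(A)$ for all $B\in\Xi(\varepsilon)$;
- *strongly stable:* $S(B)\ne\varnothing$ for all $B\in\Xi(\varepsilon)$;
- *strongly quasi-stable:* $\bigcap_{B\in\Xi(\varepsilon)}S(B)\ne\varnothing$;
- *unalterable:* $L^n(A+B)=L^n(A)$ for all $B\in\Xi(\varepsilon)$.

All five conditions remain true when $\varepsilon$ is decreased.

Following [6], put $L_0^n(A)=T$ and, for $i\in N_n$ and $t\in T$,

$$L_i^n(A)=\operatorname{Arg\,min}\{f_i(s,A):s\in L_{i-1}^n(A)\},$$

$$M(t)=\{k\in N_n:t\in L_k^n(A)\},\qquad N_i(t)=\{j\in t:a_{ij}=f_i(t,A)\}.$$

The criteria are expressed through the sets

$$U^n(A)=\{t\in L_1^n(A)\setminus L^n(A):\ \forall t'\in L^n(A)\ \ \exists k\in M(t)\ \ (N_k(t')\not\subseteq N_k(t))\},$$

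$$V^n(A)=\{t'\in L^n(A):\ \forall k\in N_n\ \ \forall t\in L_k^n(A)\ \ (N_k(t')\subseteq N_k(t))\}.$$

The sets $L_i^n(A)$ decrease from $T$ to $L_n^n(A)=L^n(A)$. So $M(t)$ is an initial segment of $N_n$, possibly empty, and it equals $N_n$ exactly when $t\in L^n(A)$. Since $f_k(\cdot,A)$ is constant on $L_k^n(A)$,

$$f_k(t',A)=f_k(t,A)\qquad\text{for } t'\in L^n(A),\ k\in M(t).\tag{1}$$

Now define, for every trajectory $t$,

$$C(t)=\{t'\in L^n(A):\ N_k(t')\subseteq t\ \text{ for all } k\in M(t)\}.$$

By (1), the inclusion $N_k(t')\subseteq t$ in this definition is equivalent to $N_k(t')\subseteq N_k(t)$. Moreover, $C(t)$ can be empty only for $t\in L_1^n(A)\setminus L^n(A)$: it contains $t$ if $t\in L^n(A)$, and it equals $L^n(A)$ if $t\notin L_1^n(A)$. Therefore

$$U^n(A)=\{t\in T:C(t)=\varnothing\},\qquad V^n(A)=\bigcap_{t\in T}C(t).\tag{2}$$

Finally, fix $\varepsilon_0>0$ such that any two unequal entries in the same row of $A$ differ by at least $2\varepsilon_0$. Then, for $B\in\Xi(\varepsilon_0)$,

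$$a_{ij}<a_{il}\ \Longrightarrow\ a_{ij}+b_{ij}<a_{il}+b_{il}.\tag{3}$$

**Lemma.** *(a) For every $t\in T$ and $\varepsilon>0$ there is $B\in\Xi(\varepsilon)$ with $S(B)\subseteq C(t)$.*

*(b) If $B\in\Xi(\varepsilon_0)$, $t\in L^n(A+B)$ and $t'\in C(t)$, then both $t$ and $t'$ belong to $S(B)$.*

**Proof.** (a) Raise all weights outside $t$: put $b_{ij}=\varepsilon/2$ for $j\notin t$ and $b_{ij}=0$ for $j\in t$. Let $t'\in L^n(A)\setminus C(t)$. By (1), for all $k\in M(t)$,

$$f_k(t',A+B)\ge f_k(t',A)=f_k(t,A)=f_k(t,A+B).$$

For some $k\in M(t)$ the set $N_k(t')$ has an element outside $t$. Its weight has been raised, so the inequality is strict for this $k$. As $M(t)$ is an initial segment, $t'\succ_{A+B}t$. Hence $t'\notin S(B)$.

(b) By (3), an element of $t'$ at which the maximum $f_k(t',A+B)$ is attained lies in $N_k(t')$. For $k\in M(t)$ it therefore lies in $t$, and so

$$f_k(t,A+B)\ge f_k(t',A+B)\qquad\text{for all } k\in M(t).\tag{4}$$

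Suppose that $M(t)\neq N_n$, and let $p$ be the first index outside $M(t)$. Then $t\in L_{p-1}^n(A)\setminus L_p^n(A)$ and $t'\in L_p^n(A)$, so $f_p(t,A)>f_p(t',A)$. By (3) this strict inequality also holds for $A+B$. Together with (4) it gives $t\succ_{A+B}t'$, contrary to $t\in L^n(A+B)$.

Thus $M(t)=N_n$, that is, $t\in L^n(A)$. Now (4) covers all the criteria, so $t\in L^n(A+B)$ implies $t'\in L^n(A+B)$. ∎

The four theorems of Emelichev and Gurevsky follow directly. They hold for every $n\ge1$, every family $T$ as above and every $A\in\mathbf R^{n\times m}$.

**Theorem 1.** *These three conditions are equivalent: (i) $Z^n(A)$ is stable; (ii) $Z^n(A)$ is strongly stable; (iii) $U^n(A)=\varnothing$.*

**Proof.** By (2), condition (iii) says that every $C(t)$ is nonempty.

(i) ⇒ (ii). The set $L^n(A+B)$ is never empty.

(ii) ⇒ (iii). By part (a) of the Lemma, every $C(t)$ contains a nonempty set $S(B)$.

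(iii) ⇒ (i). Given $B\in\Xi(\varepsilon_0)$ and $t\in L^n(A+B)$, choose $t'\in C(t)$. Part (b) gives $t\in L^n(A)$. ∎

**Theorem 2.** *Quasi-stability of $Z^n(A)$ is equivalent to $V^n(A)=L^n(A)$.*

**Theorem 3.** *Strong quasi-stability of $Z^n(A)$ is equivalent to $V^n(A)\ne\varnothing$.*

**Proof of Theorems 2 and 3.** Let $0<\varepsilon\le\varepsilon_0$. By (a), every $C(t)$ contains some $S(B)$ with $B\in\Xi(\varepsilon)$. By (b), every such $S(B)$ contains some $C(t)$: take any $t\in L^n(A+B)$. So the two families have the same intersection, and (2) gives

$$\bigcap_{B\in\Xi(\varepsilon)}S(B)=\bigcap_{t\in T}C(t)=V^n(A).$$

Quasi-stability says that the left side equals $L^n(A)$ for small $\varepsilon$, and strong quasi-stability says that it is nonempty for small $\varepsilon$. ∎

A problem is unalterable exactly when it is both stable and quasi-stable. So the last criterion is the conjunction of those in Theorems 1 and 2.

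**Theorem 4.** *Unalterability of $Z^n(A)$ is equivalent to the pair of conditions $U^n(A)=\varnothing$ and $V^n(A)=L^n(A)$.*

## Literature

1. Yu.N. Sotskov, V.K. Leontev, E.N. Gordeev. Some concepts of stability analysis in combinatorial optimization // Discrete Applied Mathematics. 1995. V. 58. N 2. PP. 169–190.
2. V.A. Emelichev, R.A. Berdysheva. On the strong stability of a vector trajectory problem of lexicographic optimization // Discrete Mathematics and Applications. 1998. V. 8. N 4. PP. 383–389.
3. V.A. Emelichev, K.G. Kuzmin. Stability criteria in a terms of binary relations for the vector combinatorial bottleneck problems // Cybernetics and Systems Analysis. 2008. V. 44. N 3. (Title as cited in [6].)
4. V.A. Emelichev, O.V. Karelkina, K.G. Kuzmin. Qualitative stability analysis of multicriteria combinatorial minimin problems // Control and Cybernetics. 2012. V. 41. N 1.
5. K.G. Kuzmin, Yu.V. Nikulin, M.M. Mäkelä. On necessary and sufficient conditions for stability and quasistability in combinatorial multicriteria optimization // Control and Cybernetics. 2017. V. 46. N 4. PP. 361–382.
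6. V. Emelichev, E. Gurevsky. Postoptimal analysis of lexicographic combinatorial minimax problems. Belarusian State University, Minsk.
7. E.E. Gurevskii, V.A. Emelichev. On five types of stability of the lexicographic variant of the combinatorial bottleneck problem // Discrete Mathematics and Applications. 2009. V. 19. N 4. PP. 337–348.
8. V.A. Emelichev, E. Gurevsky. On stability kernel of a multicriteria combinatorial minimax problem (In Russian) // Diskretnyi Analiz i Issledovanie Operatsii. 2008. V. 15. N 5. PP. 6–19.
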